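# A Sharp Turning-Radius Limit for Abreast Formations of Underactuated AUVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how tightly a rigid formation of underactuated autonomous underwater vehicles can turn. The vehicles are identical and axisymmetric, have linear damping, and must maintain a minimum surge speed. We construct paths on which each vehicle can follow its own lane indefinitely, while no controller can hold the formation beyond a finite time from an open set of error-free initial states. If the accelerations are at most quadratic in the speed, this obstruction persists under constant currents and small position errors. For formations abreast in still water, on horizontal paths that turn one way, we find the critical radius above which the formation can be held with bounded speeds from every error-free state. The formula holds if the sway damping grows with the surge speed, and either the inertia ratio is at most one half or the formation is narrow enough. With diagonal inertia and damping, circles are the only ovals on which the formation can be held in this sense.

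## 1. Introduction

Fleets of autonomous underwater vehicles (AUVs) often travel side by side in order to cover a wide swath. A typical AUV has no lateral thrusters and steers only while moving forward. It therefore slips sideways in turns, and a formation controller has to keep this slip bounded.

For one vessel, boundedness is usually obtained by requiring the path curvature to be small compared with $|Y/X|$, where $Y$ is the sway damping and $X$ couples the yaw rate to the sway (Belleter et al., 2016, 2019). Eek et al. (2021) state a necessary and sufficient condition of this type for their two-vessel guidance law. Matouš et al. (2022) give a condition for $n$ vehicles that weakens as $n$ grows. Both of these analyses concern the barycenter and leave out the formation-keeping task. Other designs steer an auxiliary point instead of the pivot point of the hull (Paliotta et al., 2019; Pettersen and Krstić, 2026), which is a different problem.

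The work closest to this paper is Matouš et al. (2023). Their null-space-based behavioral (NSB) algorithm treats path following and formation keeping together. To respect a minimum surge speed, it raises the speed of the whole fleet whenever any vehicle slips. The resulting sway and heave dynamics are analyzed on the zero-error manifold, under a sufficient condition on the path and the hull.

This paper asks how far such a guarantee can be extended by any controller. For identical axisymmetric vehicles in still water, we obtain the following results.

- We derive a small-gain condition under which a smooth speed law holds a three-dimensional formation from every error-free state (Theorem 1).
- We construct paths on which every controller fails in finite time from an open set of such states (Theorem 2). Failure can occur although each lane is feasible on its own, and even from zero sway and heave (Proposition 1). Under quadratic acceleration bounds, it persists with currents and small position errors (Theorem 3).
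- The two bounds coincide for formations abreast on horizontal paths that turn one way, if the sway damping grows with speed and either the inertia ratio is at most $1/2$ or the formation is narrow (Theorem 4). The critical radius then depends on the formation only through the spacing of its two innermost lanes.

The obstruction is a ratchet. A slipping vehicle has a speed floor that rapid braking cannot lower, and a tight turn pulls this floor up toward the current speed. When the curvature changes, so does the speed ratio of two lanes. One vehicle is then forced above its floor by its neighbor, and that floor rises. When the curvature changes back, the roles are exchanged.

The proofs adapt three familiar ideas. We use the timing along the path as a control (Aguiar et al., 2005), choose coordinates in which this control does not enter the internal dynamics (Byrnes and Isidori, 1991), and combine subsystems by a weighted maximum (Dashkovskiy et al., 2010).

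Sections 2 and 3 set up the model and the problem. Sections 4 and 5 present and analyze the speed law. Section 6 proves the lower bounds, Section 7 computes the critical radius, and Section 8 concludes.

## 2. The AUV Model

Let $\mathbf p$ be the position of the pivot point, $\mathbf R\in SO(3)$ the orientation, $(p,q,r)$ the angular velocity, and $\mathbf V_c$ a constant current. The relative velocity $\mathbf V=\dot{\mathbf p}-\mathbf V_c$ has body components $(u,v,w)$. The surge acceleration and the angular accelerations are free inputs, and each vehicle must maintain $u\ge u_{\min}>0$.

**Assumption 1.** The vehicles are identical and obey the axisymmetric case of the sway and heave equations of Matouš et al. (2023):
$$\dot v=X(u)r+Y(u)v+pw,\qquad \dot w=-X(u)q+Y(u)w-pv, \tag{1}$$
where $X(u)=-(\mu u+\mu_0)$ and $Y(u)=-(\nu u+\nu_0)$.

**Assumption 2.** We have $0<\mu<1$ and $\nu\ge0$. For all $u\ge u_{\min}$, $Y(u)<0$ and $G(u):=u+X(u)>0$.

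**Assumption 3.** Except in Theorem 3, $\mathbf V_c=\mathbf 0$.

*Remark.* We call $\mu$ the inertia ratio. Diagonal inertia and damping give $\mu=m_{11}/m_{22}$, $\nu_0=d_{22}/m_{22}$, and $\mu_0=\nu=0$. The condition $G>0$ means that turning the bow accelerates the vehicle toward the same side.

These assumptions apply throughout. We define
$$\gamma=\frac1{1-\mu},\qquad \ell=\frac\mu\nu\in(0,\infty],\qquad \rho_0=\inf_{u\ge u_{\min}}\left|\frac{X(u)}{Y(u)}\right|\le\ell .$$
The ratio $X/Y$ is monotone on $[u_{\min},\infty)$ and tends to $\ell$.

Let $\mathbf e$ be the first column of $\mathbf R$, so that $u=\mathbf e^{\rm T}\mathbf V$. By (1), the last two components of $\mathbf R^{\rm T}\dot{\mathbf V}$ are $Gr+Yv$ and $-Gq+Yw$. Since $\mathbf R^{\rm T}\dot{\mathbf e}=(0,r,-q)$, equations (1) are equivalent to
$$G(u)\,\dot{\mathbf e}=(\mathbf I-\mathbf e\mathbf e^{\rm T})\bigl(\dot{\mathbf V}-Y(u)\mathbf V\bigr). \tag{2}$$
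Every smooth solution of (2) is produced by suitable inputs.

## 3. Formation Path Following

Consider a smooth path $\mathbf p_p(\xi)$ with a path-tangential frame $\mathbf R_p(\xi)$, and constant offsets $\mathbf p_{f,1},\dots,\mathbf p_{f,n}$ with zero sum. The *lane* of vehicle $i$ is
$$\mathbf c_i(\xi)=\mathbf p_p(\xi)+\mathbf R_p(\xi)\,\mathbf p_{f,i}.$$
We assume that $a_i=\|\partial\mathbf c_i/\partial\xi\|$ is bounded above and away from zero. The radius of curvature of the lane is denoted by $\rho_i(\xi)\in(0,\infty]$.

A *formation motion* is a solution of (2) for all vehicles with
$$\mathbf p_i(t)=\mathbf c_i(\xi(t)),\qquad \dot\xi>0,\qquad u_i\ge u_{\min},$$
where $\dot\xi$ and the $\mathbf e_i$ are locally absolutely continuous. No bound is placed on the inputs.

An *error-free state* is a tuple $(\xi,\dot\xi,\mathbf e_1,\dots,\mathbf e_n)$ with $\dot\xi>0$ and all $u_i>u_{\min}$. The angular velocities are regarded as commanded quantities. A path is *viable* if every error-free state starts a formation motion on $[0,\infty)$ with bounded speeds. Viability is necessary for any controller that keeps the zero-error manifold invariant, with bounded speeds, for all such initial data.

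A formation is *abreast* if its offsets are normal to the path and have distinct lateral components. A *one-way path* is a horizontal path, with the upright frame, whose curvature does not change sign and whose lanes all advance in the direction of the path. For a formation abreast on such a path, we number the lanes from the inside. Then
$$\rho_i=\rho_1+d_i,\qquad a_i/a_1=1+d_i/\rho_1,\qquad 0=d_1<d_2<\dots<d_n.$$
The *critical radius* $\rho_c$ is the infimum of those $\rho>0$ for which every one-way path with $\rho_1\ge\rho$ is viable.

## 4. Control System

### 4.1 Sideslip variables

Consider one vehicle and omit its index. Write $\mathbf V=U\boldsymbol\tau$ with $\|\boldsymbol\tau\|=1$, and let $y=\cos\beta=\mathbf e^{\rm T}\boldsymbol\tau$, so that $u=Uy$. Define
$$f(y)=(1-y^2)^{-\frac{1-\mu}2}\int_y^1(1-s^2)^{-\frac{1+\mu}2}\,ds,$$
$$\hat U=U-\mu_0f(y),\qquad A=\hat U^\gamma,\qquad S=A^2\sin^2\beta .$$
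Appendix A shows that $f$ is smooth on $[0,1]$ and that $\hat U$ has a positive lower bound. In particular, $\hat U=U+O(1)$.

On a horizontal lane with finite radius, let $\mathbf n$ be the inward normal and $\chi$ the accumulated turning angle, so that $U=\rho\dot\chi$. We define
$$z=\mathbf e^{\rm T}\mathbf n,\qquad Z=Az.$$
A prime on a state variable denotes $d/d\chi$. The derivatives of $S$ and $Z$ do not involve $\dot U$, which gives the following bounds for every speed law.

**Lemma 1.** *Along a formation motion, almost everywhere on $\{S>0\}$,*
$$\frac{\dot S}{S}\le 2\gamma\,\frac{U}{\hat U}\,|Y|\left(\frac{|X/Y|}{\rho\sin\beta}-1\right). \tag{3}$$
*On a horizontal lane with $\rho\le\bar\rho<\infty$, almost everywhere on $\{1+\gamma\nu\rho z\ge0\}$,*
$$Z'\ge A\left[\gamma\mu\sqrt{1-z^2}\,\Bigl(1-\frac{\rho z}{\ell}\Bigr)-\frac CU\right], \tag{4}$$
*where $C$ depends only on the hull, $u_{\min}$, and $\bar\rho$. If $\mu_0=\nu_0=0$, then (4) follows from (2) with $C=0$ wherever $u>0$. Finally, on such a lane, an initially horizontal $\mathbf e$ remains horizontal, and then*
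$$Z'=\gamma\hat U^{\gamma-1}(\rho zY-X). \tag{5}$$

The proof is given in Appendix A.

### 4.2 Speed law

We regulate the smallest surge speed in the fleet. Suppose that all lanes satisfy $\rho_i\ge\rho$ for a constant $\rho>\rho_0$. Choose an interval $I=[u_a,u_b]$ with $u_{\min}<u_a<u_b$, and $\theta_0<1$, such that $|X/Y|\le\theta_0\rho$ on $I$. Let
$$F=\Bigl(\sum_{i=1}^n(u_i-u_{\min})^{-k}\Bigr)^{-1/k},\qquad\text{so that}\quad F\le\min_iu_i-u_{\min}\le n^{1/k}F .$$
For large $k$, we can choose $F_d$ with $u_a-u_{\min}<F_d<n^{-1/k}(u_b-u_{\min})$.

The fleet is kept on its lanes by evolving each $\mathbf e_i$ according to (2). By (A.2), $\dot u_i$ is then affine in $\ddot\xi$, with coefficient
$$a_i\bigl(y_i+U_i(1-y_i^2)/G(u_i)\bigr)>0.$$
Since $\partial F/\partial u_i>0$, the equation
$$\dot F=-(F-F_d) \tag{6}$$
defines $\ddot\xi$ as a smooth feedback on the error-free states.

## 5. Closed-Loop Analysis

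**Theorem 1.** *Suppose that $\rho_i\ge\rho>\rho_0$ for all $i$, and that there are constants $K_i>0$ and $\theta\in(0,1)$ such that*
$$\frac{K_j}{a_j}\,\min\Bigl\{1,\frac{\ell}{\rho_i}\Bigr\}^{1-\mu}\le\theta\,\frac{K_i}{a_i}\qquad\text{for all }i\ne j\text{ and all }\xi . \tag{7}$$
*Here the minimum equals one if $\ell=\infty$. Then the path is viable, and the feedback (6) provides the required motions.*

**Proof.** Let $j$ denote a vehicle with the smallest surge speed at the current time. By (6), $u_j$ stays in a compact subset of $(u_{\min},\infty)$. It lies in $I$ after a time $t_1$ determined by $F(0)$.

Consider $M=\max_iS_i/K_i^{2\gamma}$. As $\dot\xi\to\infty$, we have $y_j\to0$, and hence, uniformly,
$$S_j=U_j^{2\gamma}(1+o(1)),\qquad S_i\le U_i^{2\gamma}(1+o(1)).$$
Thus $M$ is large exactly when $\dot\xi$ is large. Suppose that this is the case, and let $i$ attain the maximum. If $i\ne j$, then (7) gives
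$$\sin\beta_i\ge(1+o(1))\Bigl(\frac{K_ia_j}{K_ja_i}\Bigr)^{\gamma}\ge(1+o(1))\,\theta^{-\gamma}\min\{1,\ell/\rho_i\}.$$
Since $\gamma>1$ and $\sin\beta_i\le1$, it follows for large $M$ that $\ell$ is finite and
$$\ell\le\theta\rho_i\sin\beta_i\qquad(i\ne j). \tag{8}$$

Fix $\bar u$ above all values of $u_j$, such that $|X/Y|\le\ell/\theta$ on $[\bar u,\infty)$. There are two cases.

If $u_i\ge\bar u$, then $i\ne j$, and (3) and (8) give $\dot S_i\le0$.

If $u_i<\bar u$, then $\sin\beta_i=1+o(1)$, and (3) bounds $\dot S_i/S_i$ from above by a constant. For $t\ge t_1$, we also have
$$|X/Y|(u_i)\le\max\{\theta_0,\theta\}\,\rho_i .$$
For $i=j$, this follows from the choice of $I$. For $i\neq j$, it follows from (8) and the monotonicity of $X/Y$ on $[u_j,\infty)$. Hence $\dot S_i\le0$ for $t\ge t_1$ and large $M$.

Consequently, $M$ grows at most exponentially before $t_1$, and afterwards it cannot increase while it is large. The speeds are therefore bounded. On bounded time intervals, the solution stays in a compact set of error-free states, so it exists for all time. ∎

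*Remark.* For $n=1$, condition (7) is empty. A single vehicle can thus follow any lane with $\inf\rho_1>\rho_0$.

## 6. Lower Bounds

We now consider a formation abreast on a one-way path, and use only its two innermost vehicles. Let $d=d_2$. Any smooth positive function $\rho_1(\chi)$ defines such a path through $d\mathbf c_1/d\chi=\rho_1(\cos\chi,\sin\chi,0)$. We take $\rho_1$ periodic, with period $P$.

### 6.1 The gain over one period

When $z_1,z_2>0$, define $x_i=\log Z_i$ and
$$b=\gamma\log\frac{\rho_2}{\rho_1},\qquad \Psi(z,\rho)=\min\Bigl\{1,\ \gamma\mu\sqrt{1-z^2}\Bigl(\frac1z-\frac\rho\ell\Bigr)\Bigr\}.$$
For every $\varepsilon\in(0,1]$, the following inequalities hold whenever $\dot\chi$ is large enough:
$$x_i'\ge\Psi(z_i,\rho_i)-\varepsilon,\qquad \Bigl|x_2-x_1-b-\log\frac{z_2}{z_1}\Bigr|\le\varepsilon . \tag{9}$$
The second follows from $\hat U_i=\rho_i\dot\chi+O(1)$. For the first, divide (4) by $Z=Az$. If $z$ is below a small fixed $z_0$ and $U$ is large, the result is at least one. If $z\ge z_0$, the error term is at most $C/(z_0U)$.

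Note that $\Psi\ge0$ for $\rho\le\ell$, and that (9) always implies
$$x_i'\ge-B,\qquad B=1+\gamma\nu\max\rho_2 . \tag{10}$$

For $\nu>0$, let $h(s)=\min\{s,\ell^{1-\mu}s^\mu\}$ and
$$H(d)=\min_{s>0}\frac{s+d}{h(s)}=\begin{cases}1+d/\ell,& d\le(1-\mu)\ell/\mu,\\[1mm] \dfrac{(d/\ell)^{1-\mu}}{\mu^\mu(1-\mu)^{1-\mu}},&\text{otherwise.}\end{cases} \tag{11}$$
The minimum is attained at $s_*=\max\{\ell,\mu d/(1-\mu)\}$. Since $h(\rho+d)/\rho$ decreases strictly from $\infty$ to $0$, there is a unique $\rho_*=\rho_*(d)>0$ with
$$h(\rho_*+d)=\rho_*\,H(d). \tag{12}$$

**Lemma 2.** *Consider either of the following paths:*

- *(a) any nonconstant periodic $\rho_1$ with $\rho_1+d\le\ell$;*
- *(b) for $\nu>0$ and a given $0<\rho<\min\{\rho_*(d),\ell\}$, the periodic path with $\min\rho_1=\rho$ constructed in the proof.*

*There are constants $\eta,\varepsilon>0$ and a function $N(x_1,x_2)$ such that $N$ increases by at least $\eta$ over $[0,P]$ whenever absolutely continuous $x_i$ and functions $z_i\in(0,1]$ satisfy (9). In case (a), $N=(x_1+x_2)/2$. In case (b), $N=\min\{x_1,x_2-\text{const}\}$.*

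**Proof.** For $\delta>0$, put $\lambda=\frac12\min\{1,\gamma\mu\sqrt{1-e^{-2\delta}}\,(e^\delta-1)\}$. Then
$$z\le e^{-\delta}\min\{1,\ell/\rho_i\}\quad\Longrightarrow\quad\Psi(z,\rho_i)\ge2\lambda . \tag{13}$$

*Case (a).* Let $8\delta=\max b-\min b$ and $\varepsilon\le\delta$. The subsets of $[0,P]$ on which $b$ is within $\delta$ of its maximum, respectively its minimum, both have measure at least some $m>0$.

Both functions $x_i+\varepsilon\chi$ are nondecreasing. Let $\Delta$ be the increment of their sum over $[0,P]$. If $\Delta<\delta$, then $x_2-x_1$ stays within $\delta$ of its initial value $k_0$. On one of the two subsets, $|b-k_0|\ge3\delta$. There, (9) gives $|\log(z_2/z_1)|\ge\delta$, and thus $\min_iz_i\le e^{-\delta}$. By (13), $\Delta\ge2\lambda m$.

In all cases, $\Delta\ge4\eta:=\min\{\delta,2\lambda m\}$. The increment of $N$ equals $\Delta/2-\varepsilon P$, which is at least $\eta$ if $\varepsilon\le\eta/P$.

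*Case (b).* Define
$$k_1=\gamma\log\frac{h(\rho+d)}\rho,\qquad k_2=\gamma\log H(d),\qquad 5\delta=k_1-k_2>0 .$$
Let $B=1+\gamma\nu(s_*+d)$ and
$$m=\frac\delta{B+\lambda},\qquad \eta=\frac{\lambda m}4,\qquad L=\frac{\delta+3\eta}\lambda,\qquad \varepsilon=\min\Bigl\{1,\delta,\lambda,\frac\eta L\Bigr\}.$$
One period consists of a wide arc with $\rho_1=s_*$ and angle $m$, a transition, a tight arc with $\rho_1=\rho$ and angle $L$, and a second transition. Each transition is smooth and monotone and has angle $\eta/B$.

Put $\tilde x=x_2-k_1+2\delta$ and $N=\min\{x_1,\tilde x\}$. On the wide arc, $k_2=b-\log\min\{1,\ell/\rho_1\}$. On the tight arc, $k_1=b+\log\min\{1,\ell/\rho_2\}$. Since $z_i\le1$, (9) gives
$$\log z_1\le b-(x_2-x_1)+\delta,\qquad \log z_2\le(x_2-x_1)-b+\delta.$$
Together with (13), these relations yield
$$\text{wide arc:}\quad \tilde x\ge x_1-\delta\ \Longrightarrow\ x_1'\ge\lambda, \tag{14}$$
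$$\text{tight arc:}\quad \tilde x\le x_1\ \Longrightarrow\ \tilde x'\ge\lambda . \tag{15}$$

Let $N=a$ at the start of the period, and follow the four segments.

1. On the wide arc, $\tilde x\ge a-Bm$. Hence (14) applies whenever $x_1\le a+\lambda m$, and the arc ends with $x_1\ge a+4\eta$.
2. After the first transition, (10) gives $x_1\ge a+3\eta$ and $\tilde x\ge a-\delta-\eta$.
3. On the tight arc, $\rho_1\le\ell$, so $x_1\ge a+3\eta-\varepsilon L\ge a+2\eta$. Hence (15) applies whenever $\tilde x\le a+2\eta$. By the choice of $L$, the arc ends with $\tilde x\ge a+2\eta$.
4. After the second transition, both $x_1$ and $\tilde x$ are at least $a+\eta$. ∎

### 6.2 Exact formation keeping

**Theorem 2.** *For each path in Lemma 2, there are constants $a_0$ and $C$ with the following property. Every formation motion that starts at $\chi=0$ with $z_1,z_2>0$ and $N=a>a_0$ lasts for a time of at most $Ce^{-(1-\mu)a}$. In particular, the path is not viable.*

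**Proof.** We have $N\le\max_ix_i\le\gamma\log\max_i\hat U_i$. For large $a$, the inequality $N\ge a-BP-1$ therefore implies $\dot\chi\ge ce^{(1-\mu)a}$ with a constant $c>0$, and hence implies (9).

While (9) holds, (10) keeps both $Z_i$ positive and gives $N\ge a-BP$ during one period. By continuity, (9) holds throughout that period. The period takes a time of at most $(P/c)e^{-(1-\mu)a}$, and Lemma 2 shows that it ends with $N\ge a+\eta$.

The durations of successive periods are thus bounded by a geometric series. A motion that outlasted its sum would have $\chi$ unbounded on a compact time interval, which is impossible. ∎

These initial states form an open set. It contains every state in which both bows point into the turn, once the speed is high enough for the given attitudes.

*Remark.* On its zero-error manifold, the NSB algorithm of Matouš et al. (2023) generates formation motions, and large outward sway velocities place it in this set. On the paths of Lemma 2 to which the algorithm applies, its closed loop is therefore not forward complete. No other speed law or low-level controller can extend the boundedness guarantee to these paths.

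The next result shows that large initial sway is not essential.

**Proposition 1.** *Let $\rho_0>0$.*

- *(i) A circle with $\rho_1\le\rho_0$ is not viable.*
- *(ii) Any path in Lemma 2 with $\min\rho_1>\rho_0$ can be preceded by a lead-in, preserving $\inf\rho_1>\rho_0$, such that every formation motion entering the lead-in with zero sway and heave has finite duration, whatever its initial speed.*

**Proof.** Start with zero sway and heave, so that (5) applies and $Z_i=0$. Since $\rho_0>0$, we have $X<0$ on $[u_{\min},\infty)$. Hence there is $c_0>0$ such that
$$Z_i'\ge c_0(\rho_0-\rho_iz_i)\qquad\text{whenever }\rho_iz_i\le\rho_0 . \tag{16}$$
In particular, $Z_i\ge0$. Moreover, $U\ge u_{\min}/\sqrt{1-z^2}$. For each $\bar Z>0$, there is thus $\bar z\in(0,1)$ such that $Z\le\bar Z$ implies $z\le\bar z$. On a circle with $\rho_1<\rho_0/\bar z$, (16) then shows that $Z_1\ge\bar Z$ from some angle onward, and this angle is independent of the motion.

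If $\rho_1\le\rho_0$, this applies to every $\bar Z$. Since $\dot\chi\ge u_{\min}/\rho_1$, the speed of a motion on $[0,\infty)$ is unbounded, which proves (i).

For (ii), let $\bar\rho$ be the maximum of $\rho_2$ on the given path, and take $\bar Z$ large. Begin with a circular arc whose inner radius exceeds $\rho_0$ but is less than both $\rho_0/\bar z$ and the minimum of the given $\rho_1$.

Once $Z_1\ge\bar Z$, we have $A_2\ge\bar Z/2$, because $U_2\ge U_1$. By (16), $Z_2'\ge c_0\rho_0/2$ whenever $Z_2\le\bar Z\rho_0/(4\bar\rho)$. A long enough arc therefore ends with both $Z_i\ge\bar Z\rho_0/(4\bar\rho)$.

Join this arc to the given path by a monotone transition of unit angle. As in the proof of Theorem 2, (10) holds there, so each $x_i$ loses at most $B$. For large $\bar Z$, Theorem 2 applies. ∎

By Theorem 1, each vehicle in (ii) could follow its own lane indefinitely if it were alone.

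### 6.3 Approximate formation keeping

We now allow position errors and a current. Suppose that, for $i=1,2$,
$$u_i\ge u_{\min},\qquad \|\dot{\mathbf V}_i\|\le\Gamma U_i^2,\qquad \|\dot{\mathbf e}_i\|\le\Gamma U_i, \tag{17}$$
where $U_i=\|\mathbf V_i\|$. This is the natural scaling for hydrodynamic forces.

Let $\chi(t)$ be any continuous path variable. In this subsection, $\boldsymbol\tau(\chi)$ and $\mathbf n(\chi)$ refer to the path, and $Z_i=U_i^\gamma\,\mathbf e_i^{\rm T}\mathbf n(\chi)$. A *checkpoint* is a time at which $\chi\in P\mathbb Z$, $\mathbf V_1^{\rm T}\boldsymbol\tau(\chi)>0$, and $Z_1,Z_2>0$. Its *level* is $N(\log Z_1,\log Z_2)$.

**Theorem 3.** *For each path in Lemma 2, each constant current, and each $\Gamma>0$, there are $\delta_0>0$ and $a_0$ with the following property. Every solution of (2) and (17) on $[0,\infty)$ that starts at a checkpoint of level at least $a_0$ satisfies*
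$$\sup_{t\ge0}\ \max_{i=1,2}\|\mathbf p_i(t)-\mathbf c_i(\chi(t))\|>\delta_0 .$$

**Proof.** Let $U=\max\{U_1,U_2\}$, $ds=U\,dt$, and $s_1=1+P\max\rho_2$. Since $U\ge u_{\min}$, the variable $s$ ranges over $[0,\infty)$.

We claim the following for small $\delta_0$ and large $a_0$. If the error never exceeds $\delta_0$, then each checkpoint of level $a\ge a_0$ is followed, within $s$-length $s_1$, by one of level at least $a+\eta/2$.

The claim proves the theorem. By (17), $U\ge e^{(1-\mu)a-\Gamma s_1}$ between these two checkpoints. The successive durations are summable, so $U$ would be unbounded on a compact time interval.

Suppose that the claim fails along a sequence with errors tending to zero and levels tending to infinity. By a rigid motion, place each offending checkpoint at $\chi=s=0$. Divide the velocities by $U(0)$, which tends to infinity. By (17), on bounded $s$-intervals the positions, attitudes, and normalized velocities are uniformly Lipschitz, and the normalized $U$ is bounded away from zero. Hence a subsequence converges locally uniformly.

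The horizontal part of $\mathbf c_1-\mathbf c_2$ equals $d\,\mathbf n(\chi)$, so the path variables also converge locally uniformly. The normalized current tends to zero. In the limit, $\mathbf p_i=\mathbf c_i(\chi)$ and $d\mathbf p_i/ds=\mathbf V_i/U$. Thus $|d\chi/ds|=1/\rho_2$, and the checkpoint condition makes the sign positive. The limit reaches $\chi=P$ before $s=s_1$.

Equation (2) is linear in the derivatives, and after normalization its coefficients converge uniformly. Passing to weak-* limits, we find that the limit solves (2) with $\mu_0=\nu_0=0$ and $u_i\ge0$.

By Lemma 1, the limit satisfies (4) with $C=0$ wherever $u_i>0$. Almost everywhere on $\{u_i=0\}$, (2) makes $\dot U_i\boldsymbol\tau+U_i\dot\chi\,\mathbf n$ parallel to $\mathbf e_i$, which is orthogonal to $\boldsymbol\tau$. Then $\dot U_i=0$ and $z_i=\pm1$, so $\dot z_i=0$ and both sides of (4) vanish.

Since $Z_i(0)\ge0$ and (4) gives $Z_i'>0$ near $z_i=0$, we have $Z_i>0$ on $(0,P]$. There, (9) holds with $\varepsilon=0$. The function $e^N$ extends continuously to $Z_1,Z_2\ge0$ and is homogeneous of degree one. We obtain
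$$e^{N}\big|_{\chi=P}>e^{\eta/2}\,e^N\big|_{\chi=0},$$
by Lemma 2 if both $Z_i(0)$ are positive, and because the right side vanishes otherwise.

By uniform convergence and the intermediate value theorem, late members of the sequence have a checkpoint at $\chi=P$ with the same strict inequality. This contradiction proves the claim. ∎

## 7. The Critical Radius

**Theorem 4.** *Let $\nu>0$, and consider $n\ge2$ vehicles abreast. Suppose that $\mu\le1/2$ or $d_n\le(1-\mu)\ell/\mu$. Then the critical radius for one-way paths is*
$$\rho_c=\max\{\rho_0,\ \rho_*(d_2)\},$$
*where $\rho_*$ is defined by (11) and (12). Moreover, $\ell-d_2<\rho_*(d_2)<\ell$.*

**Proof.** Use $\ell$ as the unit of length. By (11), $H(0)=1$ and
$$\frac{\partial\log H(d)}{\partial d}=\begin{cases}1/(1+d),&d\le(1-\mu)/\mu,\\(1-\mu)/d,&\text{otherwise.}\end{cases} \tag{18}$$
For $d\le d_n$, the second case can occur only if $\mu\le1/2$. Hence (18) exceeds $\mu/(1+d)$, so $H(d_2)>h(1+d_2)$ and $\rho_*<1$. If $d_2<1$, then
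$$(1-d_2)H(d_2)\le1-d_2^2<h(1),$$
so $\rho_*>1-d_2$. This bound is trivial if $d_2\ge1$.

Theorem 2, with case (b) of Lemma 2, now gives $\rho_c\ge\rho_*$. Proposition 1(i) gives $\rho_c\ge\rho_0$.

Conversely, let $\rho>\max\{\rho_0,\rho_*\}$ and define
$$g_{ij}=\sup_{s\ge\rho}\frac{h(s+d_i)}{s+d_j}.$$
Condition (7) holds on every one-way path with $\rho_1\ge\rho$ if $g_{ij}K_j<K_i$ for all $i\ne j$. We first try $K_i=H(d_i)$.

For $i<j$, (11) gives $g_{ij}\le1/H(d_j-d_i)$. By (18), $\log H$ is strictly concave and vanishes at zero. Thus $H(d_j)\le H(d_i)H(d_j-d_i)$, with strict inequality unless $i=1$. It follows that $g_{ij}K_j\le K_i$, strictly unless $i=1$.

For $i>j$, the supremum is attained at $s=\rho$. With $\phi(d)=H(d)/h(\rho+d)$, the desired inequality becomes
$$\phi(d_i)>\frac{H(d_j)}{\rho+d_j}. \tag{19}$$
On $[d_2,d_n]$, we have $\rho+d>1$, and so (18) is at least $\mu/(\rho+d)$ in both cases. Hence $\phi$ is nondecreasing there. For $j=1$, (19) follows from $\phi(d_2)>1/\rho$, which is equivalent to $\rho>\rho_*$. For $j\ge2$, it follows from $\phi(d_i)\ge\phi(d_j)$ and $h(\rho+d_j)<\rho+d_j$.

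A slight increase of $K_1$ makes all inequalities strict, and Theorem 1 applies. ∎

The limit of a narrow formation is therefore singular whenever $\rho_0<\ell$. One vehicle has critical radius $\rho_0$, but two vehicles have a critical radius that tends to $\ell$ as their spacing tends to zero. The constant damping $\nu_0$ does not appear in $\rho_*$ at all.

For $\nu=0$, case (a) of Lemma 2 gives $\rho_c=\infty$. For the diagonal model, the viable ovals can be listed completely.

**Corollary 1.** *Let $\mu_0=\nu=0$, and consider $n\ge2$ vehicles abreast. A closed one-way path with nonvanishing curvature is viable if and only if it is a circle with $\rho_1>\mu u_{\min}/\nu_0$.*

**Proof.** Here $\ell=\infty$ and $\rho_0=\mu u_{\min}/\nu_0$. Necessity follows from Theorem 2 and Proposition 1(i).

On a circle with $\rho_1>\rho_0$, use (6) and let
$$M=\max_iS_i/\rho_i^{2\gamma}=\dot\chi^{2\gamma}\max_i\sin^2\beta_i .$$
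If $i$ attains the maximum and $j$ has the smallest surge speed, then $y_i\le y_j$, and hence $u_i/\rho_i\le u_j/\rho_j$. For large $M$, (3) gives
$$\dot S_i/S_i\le2\gamma\bigl((1+o(1))\,\mu u_j/\rho_j-\nu_0\bigr).$$
The right side is bounded, and it is negative once $u_j\in I$. The proof ends as for Theorem 1. ∎

*Remark.* Theorem 1 also applies to spatial paths. Let $\nu>0$, let $\mathbf R_p$ be rotation-minimizing, and let the formation lie in the normal plane with diameter $D$. If all lanes advance with the path, they are parallel curves, so $a_i/a_j=\rho_i/\rho_j$ and $\rho_i\le\rho_j+D$ wherever the path is curved. Condition (7) then holds with $K_i=1$ if all radii are at least $\rho$, where $\rho>\ell^{1-\mu}(\rho+D)^\mu$. As $D\to0$, this sufficient radius and the lower bound $\min\{\rho_*,\ell\}$ both tend to $\ell$, for every $\mu\in(0,1)$.

*Example.* Take the illustrative values $\mu=1/2$, $\mu_0=0$, $\nu=0.1\ \mathrm{m^{-1}}$, $\nu_0=0.2\ \mathrm{s^{-1}}$, and $u_{\min}=0.5$ m/s. Then $\rho_0=1$ m and $\ell=5$ m. Equation (12) is quadratic and gives the following values for every $n\ge2$.

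| Spacing $d_2$ [m] | $\to0$ | 0.5 | 2.5 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_c$ [m] | 5 | 4.58 | 3.72 | 3.20 | 2.83 | 2.5 |

For this hull, even an arbitrarily distant neighbor raises the critical radius of the inner lane by a factor of at least $2.5$.

## 8. Conclusions and Future Work

Sharing one path variable couples the sideslip of otherwise independent vehicles. This coupling limits formation keeping for every controller, on paths that each vehicle could follow alone. Under the hypotheses of Theorem 4, we found the limit exactly and showed that regulating the smallest surge speed works at every larger radius.

The positive results concern the zero-error manifold in still water, and convergence to that manifold is not addressed. The finite escape is a property of the model with linear damping. For a real fleet, it indicates that the formation, the surge constraint, or the range of validity of the model must be abandoned. The exact critical radius remains open for paths with inflections or torsion, and for wide formations with $\mu>1/2$.

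## Appendix A. Proof of Lemma 1

### A.1 Properties of $\hat U$

Substituting $s=1-(1-y)\sigma$ in the definition of $f$ gives
$$f(y)=(1+y)^{-\frac{1-\mu}2}\int_0^1\bigl[\sigma\bigl(2-(1-y)\sigma\bigr)\bigr]^{-\frac{1+\mu}2}d\sigma .$$
Hence $f$ is smooth, positive, and decreasing on $[0,1]$. Its derivative $f_y$ satisfies $(1-y^2)f_y=(1-\mu)yf-1$. Since $G=(1-\mu)Uy-\mu_0$, it follows that
$$(1-\mu)\,y\,\hat U+\mu_0(1-y^2)f_y=G . \tag{A.1}$$
If $\mu_0\le0$, then $\hat U\ge u_{\min}$. If $\mu_0>0$, then (A.1) gives $\hat U\ge\gamma G(u_{\min})$. Thus $\hat U$ has a positive lower bound, and $U/\hat U=1+O(1/U)$.

### A.2 Bound on $\dot S$

Put $\alpha=\dot U-YU$, so that $\dot{\mathbf V}-Y\mathbf V=\alpha\boldsymbol\tau+U\dot{\boldsymbol\tau}$. Projecting (2) onto $\boldsymbol\tau$ gives
$$G\dot y=\alpha(1-y^2)+X\,\mathbf e^{\rm T}\dot{\boldsymbol\tau}. \tag{A.2}$$
By (A.1) and (A.2),
$$\frac{\dot A}{A}=\frac{\alpha y}G+\frac{\gamma YU}{\hat U}-\frac{\gamma\mu_0f_yX}{G\hat U}\,\mathbf e^{\rm T}\dot{\boldsymbol\tau}. \tag{A.3}$$
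In $\dot S/(2A^2)=(1-y^2)\dot A/A-y\dot y$, the terms with $\alpha$ cancel. Using (A.1) again, we get
$$\dot S=\frac{2\gamma A^2}{\hat U}\bigl(YU\sin^2\beta-X\,\mathbf e^{\rm T}\dot{\boldsymbol\tau}\bigr).$$
Since $|\mathbf e^{\rm T}\dot{\boldsymbol\tau}|\le U\sin\beta/\rho$, this proves (3).

### A.3 Bound on $Z'$

On a horizontal lane, $\dot{\boldsymbol\tau}=\dot\chi\,\mathbf n$ and $\dot{\mathbf n}=-\dot\chi\,\boldsymbol\tau$. Projecting (2) onto $\mathbf n$ gives
$$\dot z=\frac{-\alpha yz+U\dot\chi(1-z^2)}G-\dot\chi\,y .$$
When this is combined with (A.3), $\alpha$ cancels again:
$$\frac{Z'}A=\frac{U(1-z^2)}G-y+\frac{\gamma\rho zY}{\hat U}-\frac{\gamma\mu_0f_yXz^2}{G\hat U}. \tag{A.4}$$
The ratio $X/G$ is bounded on $[u_{\min},\infty)$, so the last term is $O(1/U)$. The third term equals $-\gamma\nu\rho zy+O(1/U)$.

Let $c=\sqrt{1-z^2}\ge y$ and $\epsilon=\gamma|\mu_0|/U$. Then $0<G\le(1-\mu)U(c+\epsilon)$, so the first term is at least $\gamma c^2/(c+\epsilon)\ge\gamma(c-\epsilon)$. If $1+\gamma\nu\rho z\ge0$, we conclude that
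$$Z'/A\ge\gamma c-(1+\gamma\nu\rho z)\,c-C/U .$$
This is (4), because $\gamma-1=\gamma\mu$. All error terms vanish if $\mu_0=\nu_0=0$, and the computation then requires only $u>0$.

Finally, let $e_z$ be the vertical component of $\mathbf e$. By (2),
$$G\dot e_z=-e_z\,\mathbf e^{\rm T}(\dot{\mathbf V}-Y\mathbf V).$$
This is a linear equation for $e_z$ with a locally integrable coefficient, so $e_z=0$ is preserved. In that case $z^2=1-y^2$, and the first two terms of (A.4) sum to $-Xy/G$. Applying (A.1) gives (5). ∎
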